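\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Pair}{Pair}
\title{The adaptivity required by the gap-entropy bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
A single best-arm identification algorithm can match the optimal expected sample size $H(\log(1/\delta)+\Ent(I))$ on every $K$-armed Gaussian instance $I$, up to a constant factor and an additive term that depends only on the smallest gap $g$. We determine how much adaptivity this requires. Fix $\delta$. On every instance with means at most $1/2$ for which the additive term is at most $H$, any such algorithm must switch between arms
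\[
 \Omega\Big(\sum_{i\ne *}\log(1/\Delta_i)+K\log^*\frac{H(1+\Ent(I))}{K}\Big)
\]
times, where the $\Delta_i$ are the gaps. In particular, it cannot discard poor arms permanently. If all gaps equal $g$ and $K\ge\log\log(e^e/g)$, it also needs $\Omega(\log^*K\cdot\log(1/g))$ rounds of sampling. We construct one algorithm that attains the gap-entropy bound and, with probability $1-\delta$, meets both lower bounds. The bounds extend to a tight trade-off with the sample size.
\end{abstract}
\maketitle

\section{Introduction}

An adaptive experiment saves samples by revising its allocation as results come in. The revisions have costs of their own. Moving from one alternative to another may require a new setup, and when results are delayed, every revision requires a wait. In fixed-confidence best-arm identification, one must find the largest of $K$ unknown means with error probability at most $\delta$, and these costs are measured by the number of switches between arms and the number of adaptive rounds.

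The number of samples needed is now known. Let $\Delta_i$ be the gap between arm $i$ and the best arm, let $g$ be the smallest gap, and let $H=\sum_{i\ne *}\Delta_i^{-2}$. Exponential-Gap Elimination \cite{KKS13} comes within an iterated-logarithmic factor of $H\log(1/\delta)$. Chen and Li \cite{CL16} conjectured that the instance-wise optimum is $H(\log(1/\delta)+\Ent(I))$, where $\Ent(I)$ is the gap entropy. They also conjectured that one algorithm attains it on all instances, up to an additive $g^{-2}\log\log(1/g)$. After progress by Chen, Li, and Qiao \cite{CLQ17}, both conjectures were proved by Aronow, Kallus, and Lopatto \cite{AKL26} and, concurrently, by Yao, Zhao, and Zhou \cite{YZZ26}. Ignorance of the gaps therefore costs almost nothing in samples. The algorithms in these three papers are highly adaptive, however. Each time the budget grows by a constant factor, they restore all $K$ arms and repeat the whole elimination process. We ask how much of this can be avoided.

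If $g$ is known, little adaptivity is needed. Median elimination \cite{EMM06} uses $O(Kg^{-2})$ samples and $O(K)$ switches at fixed $\delta$. Agarwal, Agarwal, Assadi, and Khanna \cite{AAAK17} showed that $\Theta(\log^*K)$ rounds are necessary and sufficient for this sample size.

For unknown gaps, Jin, Shi, Xiao, and Chen \cite{JSXC19} use $O(\log^*K\cdot\log(1/g))$ rounds, at the price of the iterated-logarithmic factor of \cite{KKS13}. Fewer rounds suffice if one pays a factor $\log K$ in samples \cite{JYTXX24,JZZ25}. Tao, Zhang, and Zhou \cite{TZZ19} proved a lower bound of order $\log(1/g)/\log\log(1/g)$ rounds, and Tuynman and Degenne \cite{TD25} gave an instance-dependent version. These lower bounds do not grow with $K$ when the gaps are equal. Together with \cite{AAAK17}, they leave open whether the costs of many arms and of an unknown gap add or multiply.

Switching has been studied for a known indifference zone by Hong and Nelson \cite{HN05}. The closest results we know of for unknown gaps concern streaming algorithms with small memory. There, about $\log(1/g)$ passes over the arms are sufficient \cite{JHTX21} and nearly necessary in the worst case \cite{AW24}.

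We prove that the two costs in rounds multiply, and we determine the number of switches instance by instance, with no restriction on memory. A single algorithm attains both bounds together with the gap-entropy sample size.

\subsection{Main results}

We use the model of \cite{AKL26}. The class $\mathcal S_K$ consists of instances with $K\ge2$ independent $1$-sub-Gaussian arms, means in $[0,1]$, and a unique best arm $*$, whose mean is $m$. The subclass $\mathcal G_K$ has unit-variance Gaussian arms. Let $p_r$ be the share of $H$ that comes from gaps in $(2^{-r-1},2^{-r}]$, and put $\Ent(I)=\sum_rp_r\log(1/p_r)$. Order the gaps as $0=\Delta_{[1]}<\Delta_{[2]}\le\dots\le\Delta_{[K]}$. With $D=g^{-2}$ and $\ell_g=\log\log(e^e/g)$, write
\[
 F(I,\delta)=H(\log(1/\delta)+\Ent(I))+D\ell_g,\qquad
 F(I)=H(1+\Ent(I))+D\ell_g.
\]
The letters $c$ and $C$ denote positive absolute constants.

An algorithm samples in \emph{rounds}. In each round it chooses a nonempty finite sequence of pulls and then sees their results. A fully sequential algorithm has one pull per round. A \emph{visit} is a maximal block of consecutive pulls of one arm. Let $T$, $R$, and $V$ be the numbers of samples, rounds, and visits, so that there are $V-1$ switches. An algorithm is $\delta$-correct on a class if, on each of its instances, it stops almost surely and errs with probability at most $\delta$.

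We use one earlier theorem. By \cite[theorem 1.1]{AKL26}, if $0<\delta<0.1$ and an algorithm is $\delta$-correct on $\mathcal G_K$, then on a uniformly random relabeling of any $I\in\mathcal G_K$,
\begin{equation}\label{eq:akl}
 \E T\ge cH(\log(1/\delta)+\Ent(I)).
\end{equation}

For $\Lambda\ge2$, call an algorithm \emph{$\Lambda$-efficient} if it is $0.1$-correct on $\mathcal G_K$ and $\E_IT\le\Lambda F(I)$ for all $I\in\mathcal G_K$. The algorithm of \cite[theorem 1.2]{AKL26} is $C\log(1/\delta)$-efficient. Define a tower by $M_1=\Lambda$ and $M_{k+1}=2^{M_k}$, and let $\log^*_\Lambda x$ be the least $k\ge1$ with $x\le M_k$. For constant $\Lambda$, this is the usual $\log^*x$ up to an additive constant. Set
\[
 \mathcal V_\Lambda(I)=\sum_{i\ne *}\log_\Lambda\frac1{\Delta_i}
 +K\log^*_\Lambda\frac{H(1+\Ent(I))}{K}.
\]

\begin{theorem}\label{thm:visits}
Let $K\ge3$, and let $I\in\mathcal G_K$ satisfy $m\le1/2$ and $D\ell_g\le H$. On a uniformly random relabeling of $I$, every $\Lambda$-efficient algorithm has
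\[
 V\ge c\,\mathcal V_\Lambda(I)
\]
with probability at least $1/2$. Without the assumption $D\ell_g\le H$, the same holds with $\mathcal V_\Lambda(I)-\ell_g\log_\Lambda(1/g)$ in place of $\mathcal V_\Lambda(I)$.
\end{theorem}

The condition $m\le1/2$ leaves room in $[0,1]$ to raise an arm above the best one. The condition $D\ell_g\le H$ ensures that the additive term does not dominate $F(I)$. Either term of $\mathcal V_\Lambda(I)$ can be the larger one. For example, let $\sqrt K$ arms have gap $1/K$ and let the other suboptimal arms have gap $1/2$. For constant $\Lambda$, the first term is $O(K)$ and the second is of order $K\log^*K$.

\begin{theorem}\label{thm:rounds}
Let $I\in\mathcal G_K$ satisfy $m\le1/2$, and let $k$ be an integer with $\max\{2,\ell_g\}\le k\le K$. On $I$, every $\Lambda$-efficient algorithm has
\[
 R\ge c\log^*_\Lambda k\cdot\max\Big\{1,\ \log_\Lambda\frac{(k/K)^{2/3}}{\Delta_{[k]}}\Big\}
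\]
with probability at least $1/2$.
\end{theorem}

For constant $\Lambda$ and equal gaps, the choice $k=K$ gives $\Omega(\log^*K\cdot\log(1/g))$. For the equally spaced means $\mu_i=i/(2K)$, the choice $k=\lceil\sqrt K\rceil$ gives $\Omega(\log^*K\cdot\log K)$.

\begin{theorem}\label{thm:upper}
For $0<\delta<0.1$ and $\Lambda\ge2$, there is a deterministic algorithm, given only $K$, $\delta$, and $\Lambda$, that is $\delta$-correct on $\mathcal S_K$ and has $\E_IT\le C\Lambda F(I,\delta)$ for every $I\in\mathcal S_K$. With probability at least $1-\delta$, it also satisfies
\[
 V\le C\Big(\sum_{i\ne *}\log_\Lambda\frac1{\Delta_i}+K\log^*_\Lambda\frac{F(I)}K\Big),
 \qquad
 R\le C\log^*_\Lambda(K+\ell_g)\Big(1+\log_\Lambda\frac1g\Big).
\]
\end{theorem}

The case $\Lambda=2$ contains \cite[theorem 1.2]{AKL26}. The three theorems give the following trade-off.

\begin{corollary}\label{cor:tight}
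Let $K\ge3$, $0<\delta<0.1$, and $\Lambda\ge C\log^2(1/\delta)$. Let $I\in\mathcal G_K$ satisfy $m\le1/2$, and relabel it uniformly at random. Among $\delta$-correct, $\Lambda$-efficient algorithms, the following hold up to absolute constant factors.
\begin{enumerate}[label=(\roman*)]
\item If $D\ell_g\le H$, the least $0.9$-quantile of $V$ is $\mathcal V_\Lambda(I)$.
\item If all gaps equal $g$ and $\ell_g\le K$, the least $0.9$-quantile of $R$ is $\log^*_\Lambda K\cdot(1+\log_\Lambda(1/g))$.
\end{enumerate}
One algorithm, independent of $I$, attains both.
\end{corollary}

We do not determine the sharp dependence on $\delta$ when $\Lambda$ is of order $\log(1/\delta)$ and $\delta\downarrow0$.

\subsection{Ideas of the proof}

\subsubsection{The lower bounds}
Suppose that an algorithm has worked its way down to accuracy $\varepsilon$, with $n$ arms still in contention. Any one of them might have mean $m+\varepsilon$, in which case the algorithm should finish within about $\Lambda n\varepsilon^{-2}$ samples. It must therefore search for such a hidden arm before it moves to a finer accuracy. The search visits most of the $n$ arms and takes about $\log^*n$ rounds. Searches at well-separated accuracies occupy disjoint time intervals, so their costs add.

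The second term of $\mathcal V_\Lambda(I)$ has another source. After $aK$ pulls, a typical arm has been sampled $O(a)$ times. It would look just as poor with probability $e^{-O(a)}$ if it were in fact best by a wide margin. To keep the expected cost on that easy instance small, the algorithm must return to the arm before time $\Lambda Ke^{O(a)}$. This repeats until the algorithm stops, and \eqref{eq:akl} shows that it cannot stop early.

Hidden arms at several scales also drive the streaming lower bound in \cite{AW24}, and the tower growth at a single scale goes back to \cite{AAAK17}. Changing only the first samples of an arm is a form of the simulator method \cite{SJR17}.

\subsubsection{The upper bound}
As in \cite{CLQ17,AKL26}, the stages have geometrically increasing budgets, and each elimination step gets an error allowance proportional to its share of the budget. Without restarts, these allowances would accumulate over the stages. We replace full restarts by partial ones. Most stages repeat only the work of the last few stages, while every $M_k$th stage goes back $3M_k$ stages. The total allowance of the eliminations still in force then stays bounded, although the $s$th scale is typically repeated only $O(\log^*s)$ times.

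We also carry the two best arms found so far from one scale to the next. A failure to find good arms then matters only at scales where the number $n$ of good arms changes. There it has probability $O(\delta/n^2)$, which is summable over $n$.

\section{The lower bound on visits}\label{sec:visits}

\subsection{Preliminaries}
For a nonnegative vector $v$, put $|v|=\sum_sv_s$ and $\Phi(v)=\sum_sv_s\log(|v|/v_s)$, with $0\log(|v|/0)=0$. The function $\Phi$ is homogeneous of degree one and is nondecreasing in each coordinate. The entropy of a sum of independent variables is at most the sum of their entropies, so
\begin{equation}\label{eq:conv}
 v'_s\le\sum_u(3/4)^{|s-u|}v_u\ \text{ for all }s
 \quad\Longrightarrow\quad
 |v'|\le7|v|,\quad\Phi(v')\le C(|v|+\Phi(v)).
\end{equation}
These facts are used in the same way in \cite[section 3.1 and lemma 5.1]{AKL26}.

We will also use the stability of $\log^*$. If $q\ge1$, $0\le a_1\le\Lambda^q$, and $0\le a_{j+1}\le2^{a_j^q}$, then
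\begin{equation}\label{eq:tower}
 \log^*_\Lambda a_j\le j+C_q,
\end{equation}
where $C_q$ depends only on $q$. Indeed, $z_j=(q+1+a_j)^{q+1}$ satisfies $z_{j+1}\le2^{z_j}$. In particular, raising $\Lambda$ to a fixed power, or replacing $x$ by $2^{(\Lambda x)^q}$, changes $\log^*_\Lambda x$ by a bounded amount.

In this section and the next, fix a $\Lambda$-efficient algorithm and an instance $I\in\mathcal G_K$ with $m\le1/2$. Generate all sample sequences in advance, and let $\Pp$ be their joint law with the algorithm's randomness. For $i\ne *$ and $0<\varepsilon\le1/2$, let $I^{i,\varepsilon}\in\mathcal G_K$ be the instance obtained by raising the mean of arm $i$ to $m+\varepsilon$.

Let $\Pp'$ be the law obtained from $\Pp$ by shifting the mean of arm $i$ by $\theta$. If an event $E$ depends on arm $i$ only through its first $n$ samples, then
\begin{equation}\label{eq:com}
 |\Pp(E)-\Pp'(E)|\le\tfrac12|\theta|\sqrt n,\qquad
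 \Pp(E)^2\le e^{n\theta^2}\Pp'(E),\qquad
 \Pp'(E)^2\le e^{n\theta^2}\Pp(E).
\end{equation}
The first bound is Pinsker's inequality. The others follow from Cauchy--Schwarz, since the likelihood ratio has second moment $e^{n\theta^2}$.

\subsection{Heavy scales}
For $r\ge0$, set
\[
 A_r=\{i\ne *:\Delta_i\le2^{-r}\},\qquad n_r=|A_r|+1,\qquad W_r=4^rn_r.
\]
Call $r\ge1$ \emph{heavy} if $3^rn_r\ge3^sn_s$ for all $0\le s\le r$. Since $m\le1/2$, we have $n_0=n_1=K$, and $r=1$ is heavy.

\begin{lemma}\label{lem:heavy}
At least $r-\log_3(K/n_r)$ of the indices $1,\dots,r$ are heavy, and the sum of $n_r$ over all $r\ge1$ that are not heavy is at most $K$.

There is an absolute constant $C_1\ge1$ with the following property. If $r$ is heavy, $n_r\ge\ell_g/2$, and $i\in A_r$, then on $I^{i,2^{-r}}$ the algorithm returns $i$ within $C_1\Lambda W_r$ samples with probability at least $0.89$.
\end{lemma}
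\begin{proof}
The running maximum of $r+\log_3n_r$ increases only at heavy indices, and then by at most one. This proves the first claim. It follows that the $j$th index that is not heavy has $n_r\le3^{-j}K$, which proves the second.

The gaps of $I^{i,2^{-r}}$ are $\Delta_j+2^{-r}$ for $j\ne i$. Only the gap groups $s\le r$ can be nonempty, and the inverse squared gaps in group $s$ sum to at most $4^{s+1}n_s\le4(3/4)^{r-s}W_r$. By \eqref{eq:conv}, the first term of $F(I^{i,2^{-r}})$ is at most $CW_r$. The smallest gap is $2^{-r}\ge g$, so the second term is at most $4^r\ell_g\le2W_r$. Markov's inequality and $0.1$-correctness finish the proof.
\end{proof}

Number the pulls consecutively. With $c_1=10^{-9}$, define the \emph{window} of scale $r$ to be
\[
 \mathcal W_r=(c_1W_r,\ C_1\Lambda W_r].
\]
If $r<r'$ and $r'$ is heavy, then $W_{r'}\ge(4/3)^{r'-r}W_r$. Hence there is an integer $d\le C\log\Lambda$ such that heavy scales in the same residue class modulo $d$ have disjoint windows.

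\begin{lemma}\label{lem:scales}
With probability at least $1/2$,
\[
 V\ge c\Big(\sum_{i\ne *}\log_\Lambda\frac1{\Delta_i}-\frac34\ell_g\log_\Lambda\frac1g-CK\Big).
\]
\end{lemma}
\begin{proof}
Let $\mathcal R$ be the set of heavy $r$ with $|A_r|\ge100+\ell_g/2$. Fix $r\in\mathcal R$ and $i\in A_r$. Consider the event that, within the first $C_1\Lambda W_r$ pulls, arm $i$ is pulled at most $4^r/400$ times and is not returned. On $I^{i,2^{-r}}$ it has probability at most $0.11$. The shift is at most $2^{1-r}$, so by \eqref{eq:com} it has probability at most $0.16$ on $I$. On $I$, arm $i$ is returned with probability at most $0.1$. Thus, with probability at least $0.74$, it has more than $4^r/400$ pulls by the end of $\mathcal W_r$.

At most $400c_1n_r\le0.01|A_r|$ arms have that many pulls before $\mathcal W_r$ begins, and at most one visit is in progress when it begins. Let $Y_r$ count the arms of $A_r$ that have a visit starting in $\mathcal W_r$. Then
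\[
 0\le Y_r\le|A_r|,\qquad \E Y_r\ge0.73|A_r|-1\ge0.7|A_r|.
\]
Choose the residue class $\mathcal R'\subseteq\mathcal R$ modulo $d$ for which $\sum_{r\in\mathcal R'}|A_r|$ is largest. Apply Markov's inequality to $\sum_{r\in\mathcal R'}(|A_r|-Y_r)$. With probability at least $1/2$,
\[
 V\ge\sum_{r\in\mathcal R'}Y_r\ge\frac{0.4}{d}\sum_{r\in\mathcal R}|A_r|.
\]
We have $\sum_{r\ge1}|A_r|=\sum_{i\ne *}\lfloor\log_2(1/\Delta_i)\rfloor$. Scales that are not heavy contribute at most $K$ to this sum. Those with $|A_r|<100+\ell_g/2$ contribute at most
\[
 (100+\ell_g/2)\log_2(1/g)\le\tfrac34\ell_g\log_2(1/g)+C.\qedhere
\]
\end{proof}

\subsection{Returns to poor arms}
We first turn \eqref{eq:akl} into a bound in probability.

\begin{lemma}\label{lem:quantile}
There is an absolute $c_2>0$ such that, on a uniformly random relabeling of $I$, we have $T>c_2H(1+\Ent(I))$ with probability at least $0.7$.
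\end{lemma}
\begin{proof}
Suppose that $t>0$ and that $T\le t$ with probability greater than $0.3$. The algorithm then returns the best arm within $t$ samples with probability at least $0.2$.

Define a new algorithm in phases $j=1,2,\dots$. Phase $j$ runs $1000j$ copies of the old one, each with an independent uniform relabeling and each cut off after $2^jt$ samples. If some arm is returned by at least $15\%$ of the copies, the new algorithm returns such an arm.

By Hoeffding's inequality, phase $j$ returns a wrong arm with probability at most $e^{-5j}$ on any instance. It fails to stop with probability at most $e^{-5j}$ on every relabeling of $I$. On any other instance, the same bound holds for all large $j$. The new algorithm is therefore $0.05$-correct, and its expected cost on each relabeling of $I$ is at most $Ct$. Now \eqref{eq:akl} gives $t\ge cH(1+\Ent(I))$.
\end{proof}

\begin{lemma}\label{lem:returns}
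Let $K\ge3$. On a uniformly random relabeling of $I$, with probability at least $1/2$,
\[
 V\ge\frac K5\Big(\log^*_\Lambda\frac{H(1+\Ent(I))}K-C\Big).
\]
\end{lemma}
\begin{proof}
All gaps of $I^{i,1/2}$ lie in $[1/2,1]$. Hence $\E T\le C_2\Lambda K$ on every relabeling of that instance, with $C_2\ge1$ absolute. Put
\[
 a_1=\Lambda,\qquad a_{j+1}=10^4C_2\Lambda e^{100a_j}.
\]
For $i\ne *$, let $E_{i,j}$ be the event that $T>a_{j+1}K$ and that arm $i$ receives at most $100a_j$ of the first $a_{j+1}K$ pulls. On $I^{i,1/2}$, Markov's inequality bounds its probability by $10^{-4}e^{-100a_j}$. The shift is at most one, so \eqref{eq:com} gives $\Pp(E_{i,j})\le0.01$ for every labeling.

Let $p$ be the number of $j\ge1$ with $a_{j+1}K\le c_2H(1+\Ent(I))$. By \eqref{eq:tower},
\[
 p\ge\log^*_\Lambda\frac{H(1+\Ent(I))}K-C.
\]
With probability at least $0.6$, the event in Lemma~\ref{lem:quantile} occurs and at most $0.1pK$ of the events $E_{i,j}$ with $j\le p$ occur. Work on this intersection, and fix $j\le p$.

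At most $K/100$ arms receive more than $100a_j$ of the first $a_jK$ pulls. Any other suboptimal arm $i$ is pulled during $(a_jK,a_{j+1}K]$ unless $E_{i,j}$ occurs. At most one visit is in progress when this interval begins. Summing over $j$ gives $V\ge p(0.89K-2)\ge pK/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:visits}]
The event that a given arm $i\ne *$ is neither pulled nor returned has the same probability on $I$ as on $I^{i,1/2}$, where it is at most $0.1$. So arm $i$ is never pulled with probability at most $0.2$. Hence $V\ge0.6(K-1)$ with probability at least $1/2$.

Let $x$ be the largest of this bound and those of Lemmas~\ref{lem:scales} and~\ref{lem:returns}. Then $V\ge x$ with probability at least $1/2$. Writing $\Sigma=\sum_{i\ne *}\log_\Lambda(1/\Delta_i)$, we have
\[
 K\le Cx,\qquad
 \Sigma-\tfrac34\ell_g\log_\Lambda(1/g)\le Cx,\qquad
 K\log^*_\Lambda\frac{H(1+\Ent(I))}K\le Cx.
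\]
This proves the second assertion of the theorem.

For the first, the function $y^2\log(e/y)$ increases on $(0,1]$, so $\sum_{i\ne *}\log(e/\Delta_i)\ge(H/D)\log(e/g)$. If $D\ell_g\le H$, it follows that $\ell_g\log_\Lambda(1/g)\le\Sigma+2K$. Therefore $\Sigma\le Cx$.
\end{proof}

\section{The lower bound on rounds}\label{sec:rounds}

Let $\rho_r$ be the number of rounds whose last pull lies in $\mathcal W_r$.

\begin{lemma}\label{lem:window}
If $r$ is heavy and $n_r\ge\max\{2,\ell_g/2\}$, then $\Pp(\rho_r\ge c\log^*_\Lambda n_r)\ge0.7$.
\end{lemma}
\begin{proof}
For $i\in A_r$, let $\Pp_i$ be the law on $I^{i,2^{-r}}$. A bar denotes the average over $i\in A_r$. Note that $|A_r|\ge n_r/2$ and that each shift is at most $2^{1-r}$. Put
\[
 a_0=10^{-4},\qquad a_j=2\cdot10^4\,4^jC_1\Lambda e^{4a_{j-1}}\quad(j\ge1).
\]
Let $p$ be the largest $j\ge0$ with $e^{4a_j}-1\le(0.03)^2|A_r|$; the value $j=0$ qualifies. By \eqref{eq:tower}, $p+1\ge c\log^*_\Lambda n_r$. It is thus enough to prove $\Pp(\rho_r\le p)\le0.3$.

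Call a round \emph{late} if it ends after time $c_1W_r$. Define the \emph{short run} by halting the algorithm as soon as it requests either a $(p+1)$st late round or a round that would end after time $C_1\Lambda W_r$. The request is recorded but is not carried out.

Let $E$ be the event that $\rho_r\le p$ and that no arm other than $*$ is returned within $C_1\Lambda W_r$ samples. The short run determines $E$. Correctness and Lemma~\ref{lem:heavy} give
\begin{equation}\label{eq:E}
 \Pp(\rho_r\le p)\le\Pp(E)+0.1,\qquad \Pp_i(E)\le0.11.
\end{equation}

\medskip
\noindent\emph{Step 1: The raised arm receives few samples.}
Let $N_{i,j}$ count the pulls of arm $i$ in the short run that precede its $(j+1)$st late round. If there is no such round, count all pulls of arm $i$ in the short run. Define
\[
 B_{i,0}=\{N_{i,0}>a_04^r\},\qquad
 B_{i,j}=\{N_{i,j-1}\le a_{j-1}4^r,\ N_{i,j}>a_j4^r\}\quad(1\le j\le p).
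\]
On every sample path, $B_{i,0}$ occurs for at most $c_1n_r/a_0$ arms, and $B_{i,j}$ occurs for at most $C_1\Lambda n_r/a_j$ arms.

The pulls in a round are chosen before its results are seen. Hence $B_{i,j}$ depends on arm $i$ only through its first $a_{j-1}4^r$ samples, and $B_{i,0}$ only through its first $a_04^r$ samples. By \eqref{eq:com} and Jensen's inequality,
\[
 \overline{\Pp_i(B_{i,0})}\le\sqrt{2c_1e^{4a_0}/a_0}\le0.01,\qquad
 \overline{\Pp_i(B_{i,j})}\le\sqrt{2C_1\Lambda e^{4a_{j-1}}/a_j}=0.01\cdot2^{-j}.
\]
Therefore $\overline{\Pp_i(N_{i,p}>a_p4^r)}\le0.02$.

\medskip
\noindent\emph{Step 2: The raised arm goes undetected.}
Let $\widetilde\Pp_i$ be the law in which only the first $\lfloor a_p4^r\rfloor$ samples of arm $i$ are shifted. The events $\{N_{i,p}>a_p4^r\}$ and $E\cap\{N_{i,p}\le a_p4^r\}$ have the same probabilities under $\widetilde\Pp_i$ as under $\Pp_i$. By Step 1 and \eqref{eq:E}, $\overline{\widetilde\Pp_i(E)}\le0.13$.

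Under $\Pp$, the likelihood ratios $Z_i=d\widetilde\Pp_i/d\Pp$ are independent, with mean one and variance at most $e^{4a_p}-1$. Consequently,
\[
 \big|\Pp(E)-\overline{\widetilde\Pp_i(E)}\big|
 \le\E\big|\overline{Z_i}-1\big|
 \le\sqrt{\frac{e^{4a_p}-1}{|A_r|}}\le0.03.
\]
Thus $\Pp(E)\le0.16$, and \eqref{eq:E} gives $\Pp(\rho_r\le p)\le0.26$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Let $r_k=\lfloor\log_2(1/\Delta_{[k]})\rfloor\ge1$. Every $r\le r_k$ has $n_r\ge k$. By Lemma~\ref{lem:heavy} and the fact that $r=1$ is heavy, the number of heavy scales in $[1,r_k]$ is at least
\[
 \max\{1,\ r_k-\log_3(K/k)\}
 \ge\frac12\max\Big\{1,\ \log_2\frac{(k/K)^{2/3}}{\Delta_{[k]}}\Big\}.
\]
Take the residue class modulo $d$ that contains the most of these scales. It is nonempty, and its windows are disjoint. By Lemma~\ref{lem:window} and Markov's inequality, with probability at least $1/2$, at least $40\%$ of these windows have $\rho_r\ge c\log^*_\Lambda k$. Since $d\le C\log\Lambda$, the theorem follows.
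\end{proof}

\section{The algorithm}\label{sec:algorithm}

We first build an algorithm $\mathsf A(b,\eta)$ whose guarantees hold with high probability. Section~\ref{sec:expected} combines copies of it to control the expected sample size. The parameter $b$ is a power of two, at least a large absolute constant $b_0$, and $0<\eta\le b^{-8}$. From now on, the tower is $M_1=b$, $M_{k+1}=2^{M_k}$, and we write $L=\log(1/\eta)$.

Within a round, the pulls of each arm are made consecutively. We bound $V$ by counting one visit for each arm that is pulled in each round. This count is additive when algorithms are interleaved.

\subsection{Sampling subroutines}
An \emph{estimate with accuracy $\zeta$ and allowance $\alpha$} is the average of
\[
 N(\zeta,\alpha)=\lceil2\zeta^{-2}\log(2/\alpha)\rceil
\]
fresh samples. It is \emph{accurate} if it is within $\zeta$ of the mean $\mu$. The maximal inequality for the supermartingales $\exp(\pm\zeta n(\overline X_n-\mu)-n\zeta^2/2)$ gives
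\begin{equation}\label{eq:maximal}
 \Pp\big(|\overline X_n-\mu|>\zeta\text{ for some }n\ge N(\zeta,\alpha)\big)\le\alpha.
\end{equation}

The next subroutine is a variant of the selection procedures in \cite{AAAK17,JSXC19}. It returns two arms, and it fails less often when there are many good arms. The proof is in Appendix~\ref{app:pair}.

\begin{lemma}\label{lem:pair}
For $0<\zeta\le1$, there is a procedure $\Pair(S,\zeta)$ that returns $\min\{2,|S|\}$ arms of $S$. It uses at most $C|S|\zeta^{-2}L$ samples, $C|S|$ visits, and $\log^*_b|S|$ rounds.

Fix a nonempty set $G\subseteq S$ of arms with means at least $\mu$. Except with probability $C\eta/|G|^2$, either two arms with means at least $\mu-\zeta$ are returned, or $G$ consists of one arm and that arm is among those returned.
\end{lemma}

\subsection{Stages and partial restarts}
For integers $s$ and $t$, set
\[
 \varepsilon_s=b^{1-s},\qquad\zeta_s=\varepsilon_{s+1},\qquad B_t=KLb^t.
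\]
For $t\ge1$, let $M(t)$ be the largest $M_k$ that divides $t$ and is at most $t/4$. If there is none, let $M(t)=1$.

The algorithm keeps nested sets $[K]=S_1\supseteq S_2\supseteq\cdots$. Initially $S_s$ is empty for $s\ge2$, and arms are only ever added. Put $\Psi(v)=L|v|+\Phi(v)$. In terms of the current sets, define
\[
 w_s=\max\{1,|S_s|\}\,\varepsilon_s^{-2},\qquad\Psi_s=\Psi(w_1,\dots,w_s).
\]
Thus $\Psi_s$ is nondecreasing both in $s$ and in time. Let $P_0=\varnothing$.

Stage $t=1,2,\dots$ examines the scales $s=1,2,\dots$ in order. If $\Psi_s>B_t$, the stage ends. If $\Psi_s\le B_{t-3M(t)}$, the scale is \emph{skipped}. Otherwise it is \emph{executed}, as follows.
\begin{enumerate}[leftmargin=*]
\item If this is the first execution of scale $s$, form the set of \emph{candidates} $P_{s-1}\cup\Pair(S_s,\zeta_s)$. Estimate each candidate with accuracy $\zeta_s$ and allowance $\eta/s^2$. Let $P_s$ consist of the two with the largest estimates, $\widehat m_s\ge\widehat m_s'$. If $\widehat m_s-\widehat m_s'>4\zeta_s$, stop and return the first of them. Otherwise set $\tau_s=\widehat m_s-3\zeta_s$.
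\item If this is the $j$th execution of scale $s$, \emph{test} all arms of $S_s\setminus S_{s+1}$ in one round. A test is an estimate with accuracy $\zeta_s$ and allowance
\[
 \alpha=\eta\,2^{-j}w_s/B_t.
\]
Add to $S_{s+1}$ the arms whose estimates are at least $\tau_s$.
\end{enumerate}
Ties are broken by label. Every stage is finite, and every scale is eventually executed unless the algorithm stops.

\begin{proposition}\label{prop:base}
There is an absolute constant $C_0$ such that, for every $I\in\mathcal S_K$, with probability at least $1-b^7\eta$, the algorithm $\mathsf A(b,\eta)$ returns the best arm, takes at most $b^{C_0}F(I,\eta)$ samples, and has
\[
 V\le C\Big(K+\sum_{i\ne *}\log_b\frac1{\Delta_i}\Big),\qquad
 R\le C\log^*_b(K+\ell_g)\Big(1+\log_b\frac1g\Big).
\]
\end{proposition}

This bound on $V$ has no $\log^*$ term. That term in Theorem~\ref{thm:visits} is thus the price of controlling the sample size in expectation.

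\section{Error and cost of partial restarts}\label{sec:analysis}

This section proves Proposition~\ref{prop:base}. Fix $I\in\mathcal S_K$, and rank its arms by decreasing mean.

\subsection{The eliminations in force}
Suppose that scale $s$ is skipped in stage $t$. Then $t\ge2$, because $\Psi_s\ge B_0$. All smaller scales are also skipped in stage $t$. Since $\Psi_s\le B_{t-1}$, scale $s$ was executed or skipped in stage $t-1$. By induction, it was executed in some stage $u<t$ and skipped in stages $u+1,\dots,t$, and the sets $S_1,\dots,S_s$ have not changed since that execution.

Say that an execution of scale $s$ in stage $u\le t$ \emph{counts for $t$} if its value of $\Psi_s$ satisfies
\[
 \Psi_s\le B_{v-3M(v)}\qquad\text{for all }u<v\le t.
\]
This is known before the execution takes any samples. Call an arm \emph{clean for $t$} if all its tests are accurate in the executions that count for $t$. The preceding paragraph gives the following fact.
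\begin{equation}\label{eq:force}
 \parbox{0.84\textwidth}{If stage $t$ has moved past scale $s$ and $i\in S_s\setminus S_{s+1}$, then arm $i$ failed a test at scale $s$ in an execution that counts for $t$.}
\end{equation}

Let $h_t$ be the largest $k\le K$ such that at least half of the top $k$ arms are not clean for $t$. If there is no such $k\ge1$, let $h_t=0$.

\begin{lemma}\label{lem:clean}
For all integers $t,k\ge1$, we have $\Pp(h_t\ge k)\le Cb\eta\,8^{-k}$.
\end{lemma}
\begin{proof}
We first add up the allowances of the executions that count for $t$. Those from a single stage $u$ sum to at most $\eta$, since $w_1+\dots+w_s\le\Psi_s\le B_u$.

Suppose that $M_j\le\min\{t-u,u/4\}$. The interval $(u,u+M_j]$ contains a multiple $v$ of $M_j$, and this multiple has $v\le t$ and $M(v)\ge M_j$. An execution from stage $u$ that counts for $t$ therefore has $\Psi_s\le B_{u-2M_j}$. The sum for this stage is then at most $\eta b^{-2M_j}$.

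For each $j\ge0$, at most $5M_{j+1}$ stages $u\le t$ have $\min\{t-u,u/4\}<M_{j+1}$. Hence, on every sample path, the total is at most
\[
 5b\eta+5\eta\sum_{j\ge1}2^{M_j}b^{-2M_j}\le\gamma:=6b\eta.
\]

We next prove a product bound of the kind used in \cite[lemma B.9]{CLQ17} and \cite[lemma 5.2]{AKL26}. Consider only the executions that count for $t$. Let $\sigma$ be the sum of their allowances so far, and let $f_i$ be the number of inaccurate tests of arm $i$ in them so far. For a fixed set $A$ of arms, the product $\prod_{i\in A}(f_i+\gamma-\sigma)$ is a nonnegative supermartingale, because tests of different arms are conditionally independent. It starts at $\gamma^{|A|}$, and it ends at a value of at least one if no arm of $A$ is clean. That event thus has probability at most $\gamma^{|A|}$. Since $\gamma\le2^{-8}$,
\[
 \Pp(h_t\ge k)\le\sum_{n\ge k}2^n\gamma^{\lceil n/2\rceil}\le C\gamma\,8^{-k}.\qedhere
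\]
\end{proof}

\subsection{Deterministic comparison weights}
For $s\ge0$, let $\nu_s$ be the number of arms with gap at most $\varepsilon_s$, including $*$. Then $\nu_0=\nu_1=K$. For $i\ne *$, let $s_i$ be the least $s$ with $\varepsilon_s<\Delta_i$, and put $Q=\max_{i\ne *}s_i$. For $1\le s\le Q$, define
\begin{gather*}
 v_s=\nu_s\varepsilon_s^{-2},\qquad\psi_s=\Psi(v_1,\dots,v_s),\qquad
 t_s=\min\{t\ge1:2B_t\ge\psi_s\},\\
 \bar\nu_s=\sum_{u=1}^s\nu_u\,b^{-3\max\{0,s-1-u\}},\qquad
 \bar w_s=2\bar\nu_s\varepsilon_s^{-2}.
\end{gather*}
We have $\bar\nu_s\ge\nu_{s-1}$ and $\nu_s\le2|\{i\ne *:s_i\ge s\}|$. Also,
\begin{equation}\label{eq:counts}
 \sum_{s\le Q}\bar\nu_s\le3\sum_{s=1}^Q\nu_s\le6\sum_{i\ne *}s_i,\qquad
 s_i\le2+\log_b(1/\Delta_i).
\end{equation}

\begin{lemma}\label{lem:weights}
For $1\le s\le Q$, we have $\Psi(\bar w_1,\dots,\bar w_s)\le B_{t_s+5}$ and $t_s\le2s$. Moreover, $B_{t_Q}\le b^4H(L+\Ent(I))$.
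\end{lemma}
\begin{proof}
We have $\bar w_s\le2b^3\sum_{u\le s}b^{u-s}v_u$. By \eqref{eq:conv},
\[
 \Psi(\bar w_1,\dots,\bar w_s)\le Cb^3\psi_s\le B_{t_s+5}.
\]
Similarly, $v_u\le Kb^{2u-2}$ gives $\psi_s\le CKLb^{2s-2}\le B_{2s}$.

Finally, $\varepsilon_{s_i}^{-2}\le b^2\Delta_i^{-2}$, so
\[
 v_s\le2b^2\sum_{i:\,s_i\ge s}b^{-2(s_i-s)}\Delta_i^{-2}.
\]
Because $b$ is a power of two, $s_i$ is a function of the dyadic gap group of arm $i$. Its entropy under the weights $\Delta_i^{-2}/H$ is thus at most $\Ent(I)$. By \eqref{eq:conv}, $\psi_Q\le Cb^2H(L+\Ent(I))$. It remains to note that $B_{t_Q}\le b\psi_Q$.
\end{proof}

\subsection{A good event}
Reserve an independent infinite sample sequence for the test of arm $i$ in the $j$th execution of scale $s$. Let $Y_{i,s}$ be the number of $j$ for which the event in \eqref{eq:maximal} occurs for this sequence, with $\zeta=\zeta_s$ and $\alpha=\eta2^{-j}$. The variables $Y_{i,s}$ are independent and have mean at most $\eta$. The actual allowance is at most $\eta2^{-j}$, so arm $i$ has at most $Y_{i,s}$ inaccurate tests at scale $s$.

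For $i\ne *$, let $\lambda_i$ be the least $j\ge0$ with $Y_{i,s_i+j}=0$. Then $\Pp(\lambda_i\ge j)\le\eta^j$. Define
\[
 U_s=|\{i\ne *:s_i<s\le s_i+\lambda_i\}|,\qquad
 X_s=|\{1\le t<t_s:h_t\ge t_s-t\}|.
\]
Call a scale $s\le Q$ \emph{critical} if $s=1$ or $\nu_{s-1}>\nu_{s+1}$. For each $n$, at most three critical scales have $\nu_{s+1}=n$. Call a pair $(i,s)$ with $1\le s\le Q$ \emph{protected} if $\Delta_i\le\zeta_s$, where $\Delta_*=0$.

\begin{lemma}\label{lem:event}
With probability at least $1-b^7\eta$, all of the following hold.
\begin{enumerate}[label=(E\arabic*),leftmargin=*]
\item All estimates of candidates are accurate.
\item $U_s\le\bar\nu_s$ for every $s\le Q$.
\item $h_t<\max\{\nu_{s+1},t_s-t\}$ for every critical $s$ and every $1\le t\le t_s+5$.
\item Suppose that $s$ is critical and that, at its first execution, the set $G=\{i\in S_s:\Delta_i\le\zeta_s\}$ has more than $\nu_{s+1}/2$ elements. Then the conclusion of Lemma~\ref{lem:pair} holds for $G$ and $\mu=m-\zeta_s$.
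\item $\sum_{s\le Q}y_sX_s^2\le\sum_{s\le Q}y_s$ for each of the choices $y_s=1$, $y_s=\bar\nu_s$, and $y_s=\bar w_s$. Also, $\sum_is_i\lambda_i^2\le\sum_is_i$, and the average of $Y_{i,s}$ over protected pairs is at most one.
\end{enumerate}
\end{lemma}
\begin{proof}
There are at most four candidates at each scale, so (E1) fails with probability at most $C\eta$.

The variable $U_s$ is a sum of independent indicators, and
\[
 \E U_s\le\sum_{u=1}^{s-2}(\nu_u-\nu_{u+1})\eta^{s-1-u}\le\bar\nu_s/2.
\]
By Chebyshev's inequality,
\[
 \sum_s\Pp(U_s>\bar\nu_s)\le\sum_s\frac{4\E U_s}{\bar\nu_s^2}
 \le4\sum_{u\ge1}\frac{\nu_u-\nu_{u+1}}{\nu_u^2}\sum_{j\ge1}(b^6\eta)^j\le8b^6\eta.
\]
The last step uses $(\nu_u-\nu_{u+1})/\nu_u^2\le1/\nu_{u+1}-1/\nu_u$.

By Lemma~\ref{lem:clean}, (E3) fails with probability at most
\[
 3\sum_{n\ge1}\sum_{j\ge-5}Cb\eta\,8^{-\max\{n,j\}}\le Cb\eta.
\]
Applying Lemma~\ref{lem:pair} conditionally on the past shows that (E4) fails with probability at most $\sum_nC\eta/n^2$.

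Finally, Minkowski's inequality and Lemma~\ref{lem:clean} give
\[
 \E X_s^2\le\Big(\sum_{j\ge1}\sqrt{Cb\eta\,8^{-j}}\Big)^2\le Cb\eta.
\]
Since also $\E\lambda_i^2\le C\eta$ and $\E Y_{i,s}\le\eta$, Markov's inequality shows that (E5) fails with probability at most $Cb\eta$. For $b_0$ large, the five bounds sum to at most $b^7\eta$.
\end{proof}

For the rest of the section we work on this event.

\subsection{Correctness}
Call an executed scale $s$ \emph{sound} if at least one of the following holds:
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item two of its candidates have gap at most $2\zeta_s$;
\item $\nu_{s+1}=1$, and the best arm is a candidate.
\end{enumerate}
Under (S1), both $\widehat m_s$ and $\widehat m_s'$ lie in $[m-3\zeta_s,m+\zeta_s]$. The algorithm therefore does not stop, and both arms of $P_s$ have gap at most $4\zeta_s\le\varepsilon_s$. Under (S2), the estimate of the best arm is at least $\widehat m_s-2\zeta_s$, so no other arm can be returned. In this case the first arm of $P_s$ has gap at most $2\zeta_s\le\varepsilon_s$.

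In either case $m-6\zeta_s\le\tau_s\le m-2\zeta_s$. Hence, at a sound scale,
\begin{equation}\label{eq:tests}
 \text{an accurate test is passed if }\Delta_i\le\zeta_s\text{ and is failed if }\Delta_i>\varepsilon_s.
\end{equation}

\begin{lemma}\label{lem:sound}
The following hold for every $1\le s\le Q$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item At all times, every suboptimal arm $i\in S_s$ has $s\le s_i+\lambda_i$. Moreover, $|S_s|\le2\bar\nu_s$ and $\Psi_s\le B_{t_s+5}$.
\item If stage $t$ executes scale $s$, then $h_t\ge t_s-t$.
\item If scale $s$ is executed, then it is sound.
\end{enumerate}
The algorithm returns the best arm by stage $t_Q+5$, and it executes no scale beyond $Q$.
\end{lemma}
\begin{proof}
Scales are first executed in increasing order. We use induction on $s$, assuming that all executed scales below $s$ are sound.

For (a), \eqref{eq:tests} shows that arm $i$ can pass a scale $u$ with $s_i\le u<s$ only if $Y_{i,u}\ge1$. This gives the first claim, and hence $|S_s|\le\nu_{s-1}+U_s\le2\bar\nu_s$. Lemma~\ref{lem:weights} then bounds $\Psi_s$. In particular, scale $s$ is executed by stage $t_s+5$ unless the algorithm has stopped.

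For (b), suppose that stage $t$ executes scale $s$. By \eqref{eq:force} and \eqref{eq:tests}, for every $u\le s$,
\begin{equation}\label{eq:present}
 S_u\text{ contains every arm that is clean for $t$ and has gap at most }\varepsilon_u.
\end{equation}
If $\nu_u>h_t$, then $|S_u|>\nu_u/2$. In all cases, therefore, $\max\{1,|S_u|\}\ge\nu_u/\max\{2,h_t\}$. Since $\Psi$ is monotone and homogeneous,
\[
 \psi_s\le\max\{2,h_t\}\Psi_s\le\max\{2,h_t\}B_t.
\]
If $t<t_s$, then $\psi_s>2B_{t_s-1}$, and so $h_t>2b^{t_s-1-t}\ge t_s-t$. If $t\ge t_s$, there is nothing to prove.

For (c), suppose first that $s$ is critical, and let $t\le t_s+5$ be the stage of its first execution. By (b) and (E3), $h_t<\nu_{s+1}$. More than half of the top $\nu_{s+1}$ arms are thus clean for $t$, and they lie in $S_s$ by \eqref{eq:present}. Now (E4) gives (S1) or (S2), since $|G|=1$ forces $\nu_{s+1}=1$.

If $s$ is not critical, no gap lies in $(\zeta_s,\varepsilon_{s-1}]$. If (S1) held at scale $s-1$, both arms of $P_{s-1}$ therefore have gap at most $\zeta_s$, and (S1) holds at scale $s$. If (S2) held at scale $s-1$, then $\nu_{s-1}=\nu_s=\nu_{s+1}=1$. The first arm of $P_{s-1}$ is then the best arm, and (S2) holds at scale $s$. This completes the induction.

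If scale $Q$ is executed, then $g>\varepsilon_Q\ge8\zeta_Q$ rules out (S1). So the best arm is a candidate, and $\widehat m_Q-\widehat m_Q'\ge g-2\zeta_Q>4\zeta_Q$. The algorithm thus stops at scale $Q$ or earlier, and soundness makes its answer correct.
\end{proof}

\subsection{Rounds, visits, and samples}

\begin{proof}[Proof of Proposition~\ref{prop:base}]
Let $J_s$ be the number of executions of scale $s\le Q$. By Lemma~\ref{lem:sound}(b), at most $X_s$ of them occur before stage $t_s$. By Lemma~\ref{lem:sound}(a), any other execution occurs in a stage $t$ with
\[
 t_s\le t<t_s+5+3M(t).
\]
Since $M(t)$ divides $t$, each value of $M(t)$ accounts for at most eight such stages. If $M(t)>1$, then $4M(t)\le t$, which forces $M(t)<t_s+5\le2s+5$. Therefore
\begin{equation}\label{eq:executions}
 J_s\le X_s+C\log^*_bs.
\end{equation}

\medskip
\noindent\emph{Step 1: Rounds.}
Scale $s$ uses at most $J_s+\log^*_bK+1$ rounds. By (E5), $\sum_sX_s\le Q$, so $R\le CQ(\log^*_bK+\log^*_bQ)$. Since $Q\le2+\log_b(1/g)\le e^{\ell_g}$, this is the stated bound.

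\medskip
\noindent\emph{Step 2: Visits.}
The calls to $\Pair$ and the estimates of candidates use at most $C\sum_s\bar\nu_s$ visits. An arm that passes a scale is never tested there again. By \eqref{eq:tests}, a protected pair $(i,s)$ thus accounts for at most $1+Y_{i,s}$ tests. By (E5), these tests number at most $2\sum_s\bar\nu_s$ in all.

Every other test of arm $i$ takes place at a scale $s$ with $s_i-1\le s\le s_i+\lambda_i$. By \eqref{eq:executions} and the bound $|S_s|\le2\bar\nu_s$, the number of these tests is at most
\[
 2\sum_{s\le Q}\bar\nu_sX_s+C\sum_{i\ne *}(\lambda_i+2)(s_i+\lambda_i)
 \le2\sum_{s\le Q}\bar\nu_s+C\sum_{i\ne *}s_i.
\]
The inequality uses (E5). Now \eqref{eq:counts} gives the stated bound on $V$.

\medskip
\noindent\emph{Step 3: Samples.}
The estimates of candidates use at most $C\zeta_Q^{-2}(L+\log Q)\le b^CD(L+\ell_g)$ samples. Apart from these, the $j$th execution of scale $s$, made in stage $t$, uses at most
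\[
 Cb^2w_s\Big(\log\frac{B_t}{\eta w_s}+j\Big)
\]
samples. This includes any call to $\Pair$.

Let $s'$ be the last scale executed in stage $t$, and put $W=w_1+\dots+w_{s'}$. Then
\[
 \sum_{s\le s'}w_s\log\frac{B_t}{\eta w_s}=\Psi_{s'}+W\log\frac{B_t}W\le2B_t,
\]
and every term on the left is positive. With $\bar t=t_Q+5$, the logarithmic terms thus contribute at most $Cb^2B_{\bar t}$ over all stages.

The terms involving $j$ contribute at most $Cb^2\sum_s\bar w_sJ_s^2$. We have $J_s\le X_s+(\bar t-t_s+1)$. By Lemma~\ref{lem:weights}, the sum of $\bar w_s$ over the scales with $t_s\le t$ is at most $B_{t+5}$. Hence (E5) gives
\[
 \sum_{s\le Q}\bar w_sJ_s^2\le2B_{\bar t}+2\sum_{t\le t_Q}(\bar t-t+1)^2B_{t+5}\le CB_{\bar t}.
\]
Finally, $B_{\bar t}\le b^9H(L+\Ent(I))$ by Lemma~\ref{lem:weights}, and $D\le H$. The total is therefore at most $b^{C_0}F(I,\eta)$.
\end{proof}

\section{The expected sample size}\label{sec:expected}

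Chen and Li \cite{CL15} obtain bounds in expectation by interleaving copies of an algorithm that have decreasing error levels. Jin, Yang, Tang, Xiao, and Xu \cite{JYTXX24} recheck eliminated arms for the same purpose. We use interleaving, with parameters that grow like a tower so that few copies are ever started.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $b$ be the least power of two that is at least $\max\{b_0,\Lambda^{1/(C_0+2)}\}$. For $k\ge1$, let copy $k$ be $\mathsf A(M_k,\eta_k)$, where
\[
 \eta_k=\delta M_{k+1}^{-C_0-10}.
\]
The copies use separate samples. The \emph{priority} of copy $k$ is $M_k$ times the number of samples it will have taken after its next round. Repeatedly carry out the next round of the copy with the least priority, and return the first answer produced.

Say that a copy \emph{succeeds} if, when run alone on its samples, it satisfies the conclusions of Proposition~\ref{prop:base}. Copy $k$ fails with probability at most $M_k^7\eta_k\le\delta M_{k+1}^{-C_0-3}$. Thus all copies succeed with probability at least $1-\delta$, and the answer is then correct.

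We have $F(I,\eta_k)\le CM_kF(I,\delta)$. If copy $k$ succeeds, its priority never exceeds
\[
 z_k=CM_k^{C_0+2}F(I,\delta).
\]
Each copy $j$ then takes at most $z_k/M_j$ samples, so $T\le z_k$. Some copy succeeds almost surely. Considering the first one that does gives
\[
 \E T\le z_1+\sum_{k\ge2}M_k^{-C_0-3}z_k\le Cb^{C_0+2}F(I,\delta)\le C\Lambda F(I,\delta).
\]
In particular, the algorithm stops almost surely.

Suppose now that all copies succeed. The first round of any copy takes at least $K\log(1/\delta)$ samples. So copy $k$ is started only if $M_kK\log(1/\delta)\le z_1$, which implies $M_k\le b^CF(I)/K$. Moreover, $F(I)\le CKD\ell_g$, because $\Ent(I)\le C\ell_g$. The number $p$ of copies that are started therefore satisfies
\[
 p\le C\log^*_b(F(I)/K)\le C(1+\log_b(1/g)).
\]
Add the bounds of Proposition~\ref{prop:base} over these copies. Since $\sum_k1/\log M_k\le C/\log b$, we get
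\[
 V\le C\Big(pK+\sum_{i\ne *}\log_b\frac1{\Delta_i}\Big),\qquad
 R\le C\log^*_b(K+\ell_g)\Big(p+\log_b\frac1g\Big).
\]
Because $\Lambda\le b^{C_0+2}$, we may replace $b$ by $\Lambda$ at the cost of absolute constant factors.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The lower bounds are Theorem~\ref{thm:visits} and the case $k=K$ of Theorem~\ref{thm:rounds}. For the upper bounds, apply Theorem~\ref{thm:upper} with $\sqrt\Lambda$ in place of $\Lambda$. The expected sample size is at most $C\sqrt\Lambda\log(1/\delta)F(I)$, which is at most $\Lambda F(I)$ if the constant in the corollary is large enough. In (i), we also use that $D\ell_g\le H$ implies $F(I)\le2H(1+\Ent(I))$.
\end{proof}

\appendix
\section{Selecting two good arms}\label{app:pair}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
If $|S|\le2$, return $S$. Otherwise let $n=|S|$, and let $q$ be the number of $k\ge1$ with $M_k^4\le n$. Put $m_0=n$, $m_k=\lceil n/M_k^2\rceil$ for $1\le k\le q$, and $m_{q+1}=2$.

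In round $k=1,\dots,q+1$, estimate each of the $m_{k-1}$ remaining arms with accuracy $2^{-k-1}\zeta$ and allowance $\alpha_k=\eta M_k^{-12}$. Keep the $m_k$ arms with the largest estimates. Return the last two.

There are $q+1\le\log^*_bn$ rounds and at most $Cn$ visits. The first round takes at most $Cn\zeta^{-2}L$ samples. Round $k\ge2$ takes at most $Cn\zeta^{-2}4^k(L+M_{k-1})/M_{k-1}^2$ samples. These bounds sum to at most $Cn\zeta^{-2}L$.

Generate the estimates for every arm and every round in advance. Call an arm \emph{$k$-reliable} if its estimates for rounds $k,\dots,q+1$ are accurate. This fails with probability at most $2\alpha_k$, independently across arms and independently of rounds $1,\dots,k-1$. We use three events.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item At least $\min\{2,|G|\}$ arms of $G$ are $1$-reliable. This fails with probability at most $|G|\eta^{\max\{1,|G|-1\}}$.
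\item For each $k\le q$, fewer than $m_k/2$ of the arms entering round $k$ fail to be $k$-reliable. With $j=\lceil m_k/2\rceil\ge\sqrt n/2$, the failure probability for one $k$ is at most $\binom nj(2\alpha_k)^j\le(4eM_k^2\alpha_k)^j\le\eta^{\sqrt n/2}$. This condition is empty unless $n\ge b^4$.
\item All estimates in the last round are accurate. Since $M_{q+1}^4>n$, this fails with probability at most $n\alpha_{q+1}\le\eta/n^2$.
\end{enumerate}
The total failure probability is at most $C\eta/|G|^2$.

Suppose that all three events occur. Choose $\min\{2,|G|\}$ arms of $G$ that are $1$-reliable, and call them the witnesses. If a witness is dropped in a round $k\le q$, every retained arm has an estimate at least as large as that of the witness. By (ii), at least two retained arms are $k$-reliable. Their means are at least that of the dropped witness minus $2^{-k}\zeta$, and we take two of them as the new witnesses.

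If a witness is dropped in the last round, then by (iii) both returned arms have means at least that of the witness minus $2^{-q-1}\zeta$. The losses over all rounds sum to less than $\zeta$. So two arms with means at least $\mu-\zeta$ are returned, unless there is only one witness and it is never dropped. In that case $G$ consists of this arm, and it is among those returned.
\end{proof}

\end{document}
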